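\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm,times}
\usepackage{indentfirst}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\tos}{\rightrightarrows}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\dist}{dist}

\title{Generalized Ordinal Nash Games: Homological Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

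\begin{document}

\maketitle

\begin{abstract}
Equilibria of generalized games without utility functions are usually obtained under a convexity assumption on the preferences. We prove that, for any number of players with finite-dimensional strategy sets, the convexity of the strategy sets, of the constraints and of the preferences can all be replaced by acyclicity conditions. The result is sharp: a compact polyhedron can be allowed as the homotopy type of the sets of feasible improvements if, and only if, it is rationally acyclic.
\end{abstract}

\section{Introduction and Motivation}

The first existence theorem for generalized Nash games, due to Debreu~\cite{Debreu}, does not assume convexity. It asks for contractible sets of best replies and rests on the Eilenberg--Montgomery theorem~\cite{EM}. Blagojevi\'c and Sch\"utte~\cite{BS} recently gave a version with acyclic strategy sets and acyclic best replies. Both results concern players with utility functions.

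For preferences without a utility representation, the theory goes back to Gale and Mas-Colell~\cite{GM} and to Shafer and Sonnenschein~\cite{SS}. Bueno, Cotrina and Garc\'ia~\cite[Theorem~3.6]{BCG} used a quasivariational inequality to obtain an equilibrium for finitely many players with compact convex strategy sets in Euclidean spaces, continuous convex constraints, and lower hemicontinuous preferences with open convex values. Sultana and Valecha extended that method to preferred sets whose convex hull omits the current strategy~\cite{SV1}, and to Banach spaces~\cite{SV2}. He and Yannelis~\cite{HY} allow discontinuous preferences. In all these results, a strategy must lie outside the convex hull of its feasible improvements. Away from convexity, McClendon~\cite{Mc1,Mc2} proved selection and fixed point theorems for maps with open or subopen graph under homotopy assumptions. O'Regan~\cite{OR} considered preferences given by Kakutani or acyclic maps, which are classes of upper hemicontinuous maps with compact values.

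Our main result, Theorem~\ref{main}, removes every convexity assumption from the theorem of~\cite{BCG}. The strategy sets and the constraint sets are only acyclic. The map of feasible improvements is lower hemicontinuous, and its non-empty values are acyclic, globally and equi-locally. These values need not be open or closed, their convex hull may contain the current strategy, and there may be no continuous selection. The set of players is arbitrary, and players of the types considered in \cite{Debreu,BS,HY} may take part in the same game (Corollary~\ref{mixed}).

We also prove a converse. Every compact polyhedron which is not rationally acyclic occurs as the only non-convex homotopy type of the preferred sets in some game without equilibria (Theorem~\ref{necessary}). Two examples show that local acyclicity and finite dimensionality cannot be omitted either.

Several tools are borrowed. Selections at the level of chains were introduced by Banakh and Cauty~\cite{BC} and developed by Valov~\cite{Valov}. Our local condition is the homological form of Michael's equi-$LC^n$ property~\cite{Michael}, and our use of neighbourhoods of graphs follows Ancel's slice-trivial relations~\cite{Ancel}. Switching between improvements and constraints is a device from~\cite{GM,SS}. The converse depends on the thick subcategory theorem of Hopkins and Smith~\cite{HS}.

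Section~\ref{sec:prel} fixes the setting. Section~\ref{sec:main} gives a sufficient and a necessary condition, followed by the existence theorem.

\section{Preliminaries}\label{sec:prel}

Let $I$ be a non-empty set of players, of any cardinality. Player $\nu$ chooses $x^\nu\in X_\nu$, and $X=\prod_{\nu\in I}X_\nu$ carries the product topology. The player has a constraint map $K_\nu:X\tos X_\nu$, which may in particular depend only on the strategies $x^{-\nu}$ of the rivals, and a binary relation on $X$ with asymmetric part $\succ_\nu$. The \emph{preferred set} and the set of \emph{feasible improvements} at $x$ are
\[
U^s_\nu(x)=\{y\in X_\nu:(y,x^{-\nu})\succ_\nu x\},\qquad B_\nu(x)=U^s_\nu(x)\cap K_\nu(x).
\]
A \emph{generalized Nash equilibrium} is a point of $\bigcap_{\nu\in I}M_\nu$, where
\[
M_\nu=\{x\in X: x^\nu\in K_\nu(x),\ B_\nu(x)=\emptyset\}.
\]
Our existence proofs use only that $B_\nu(x)\subset K_\nu(x)\setminus\{x^\nu\}$, so they apply to abstract economies in the sense of~\cite{SS,HY} as well.

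We identify a map $G:X\tos X_\nu$ with its graph in $X\times X_\nu$, and write
\[
\Fix(G)=\{x\in X:x^\nu\in G(x)\}.
\]

A field $\F$ is fixed throughout. We denote by $S_*$ the singular chains and by $\tilde H_*$ the reduced singular homology with coefficients in $\F$. The support of a chain $c$ is denoted by $|c|$. For the standard facts of algebraic topology we refer to~\cite{Hatcher,Spanier}.

A non-empty space is \emph{acyclic} if its reduced homology vanishes. A non-empty compact space is \emph{\v Cech acyclic} if its reduced \v Cech cohomology over $\F$ vanishes. Contractible compact spaces have both properties, and so does the real projective plane when $\F=\Q$. For $k\geq0$, an inclusion $V'\subset V$ is \emph{$k$-trivial} if every reduced $k$-cycle in $V'$ bounds in $V$.

A map $\Phi:X\tos X_\nu$ is \emph{equi-locally acyclic} if, for every $x\in X$, $y\in\Phi(x)$, $k\geq0$ and every neighbourhood $V$ of $y$, there are neighbourhoods $V'\subset V$ of $y$ and $O$ of $x$ such that
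\[
\Phi(x')\cap V'\subset\Phi(x')\cap V\quad\text{is $k$-trivial for all }x'\in O.
\]
Every convex valued map has this property, because $V'$ can be taken convex.

\medskip
\noindent\textbf{Standing assumption.} Each $X_\nu$ is a compact acyclic subset of a compact convex set $Q_\nu$ in a Hausdorff locally convex space $E_\nu$, and there is a retraction $r_\nu:N_\nu\to X_\nu$ defined on a relatively open set $N_\nu\subset Q_\nu$.
\medskip

This covers all non-empty compact convex sets. By embedding in the Hilbert cube, it also covers all compact metrizable acyclic absolute neighbourhood retracts. We need three routine consequences.

\begin{proposition}\label{basic}
Let $\nu\in I$ and $k\geq0$. In 2 and 3, all sets are subsets of $X_\nu$, with the relative topology.
\begin{enumerate}
\item For each neighbourhood $V$ of $0$ in $E_\nu$, there are a compact polyhedron $P$ and continuous maps $\rho:X_\nu\to P$ and $\iota:P\to X_\nu$ with $\iota\rho(y)-y\in V$ for all $y\in X_\nu$.
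\item Let $L\subset V\subset V^*$, where $L$ is compact and $V\subset V^*$ is a $k$-trivial inclusion of open sets. Then there is a $k$-trivial inclusion of open sets $V_1\subset V_2$ with $L\subset V_1$ and $\cl V_2\subset V^*$.
\item Each open neighbourhood $V$ of a compact \v Cech acyclic set $L$ contains an open neighbourhood $V'$ of $L$ such that $V'\subset V$ is $k$-trivial.
\end{enumerate}
\end{proposition}
\begin{proof}
1. By compactness, there is an open convex symmetric neighbourhood $V'$ of $0$ such that $y\in X_\nu$ and $z\in Q_\nu\cap(y+V')$ imply $z\in N_\nu$ and $r_\nu(z)-y\in V$. Cover $X_\nu$ by finitely many sets $X_\nu\cap(y_i+V')$ with $y_i\in X_\nu$. Let $P$ be the nerve of this cover, and let $\rho$ be given by a subordinate partition of unity. Take for $\iota$ the piecewise affine map sending the $i$-th vertex to $y_i$, followed by $r_\nu$.

2. Choose a finite union $\tilde V\supset L$ of relatively open convex subsets of $Q_\nu$ with $\cl\tilde V\subset r_\nu^{-1}(V)$. By the Mayer--Vietoris sequence, $\tilde H_k(\tilde V)$ is generated by finitely many cycles. Their images under $r_\nu$ bound chains in $V^*$. Let $V_1=\tilde V\cap X_\nu$. Let $V_2$ be an open set with closure in $V^*$ which contains $r_\nu(\cl\tilde V)$ and the supports of these chains. The inclusion $V_1\subset V_2$ factors through $r_\nu:\tilde V\to V_2$, which is zero on $\tilde H_k$.

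3. The set $L$ has a base of neighbourhoods in $Q_\nu$ which are finite unions of compact convex sets. Such unions are locally contractible, so their singular and \v Cech cohomology groups agree, and these groups are finite-dimensional. Take one such neighbourhood $F\subset r_\nu^{-1}(V)$. By the continuity of \v Cech cohomology, $\tilde H^k(F)\to\tilde H^k(F')$ is zero for a smaller one $F'$. By duality, $F'\subset F$ is $k$-trivial. Applying $r_\nu$, we see that $V'=X_\nu\cap\inte_{Q_\nu}F'$ works.
\end{proof}

\section{Homological Approach}\label{sec:main}

Fix $\nu\in I$ and $A\subset X$. A \emph{tower of height $n$ over $A$} is a sequence $G_0\subset\dots\subset G_n$ of open subsets of $X\times X_\nu$ such that, for every $x\in A$,
\[
G_0(x)\neq\emptyset\quad\text{and}\quad G_k(x)\subset G_{k+1}(x)\text{ is $k$-trivial for }0\leq k<n.
\]
A closed set $M\subset X$ is \emph{$\nu$-essential} if, for each open set $O\supset M$, there is a closed set $C\subset X\times X_\nu$ which satisfies $\Fix(C)\subset O$ and contains towers over $X$ of every height.

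The first subsection reduces the existence of equilibria to this property, which involves one player at a time, and shows that acyclicity is unavoidable. The second one verifies the property.

\subsection{A Sufficient and a Necessary Condition}

We begin with a simplicial variant of the homological selection theorems in~\cite{BC,Valov}. Given a triangulation $\T$, let $C_*(\T)$ be its chain complex over $\F$, and let $\St(\sigma)$ be the union of the closed simplices containing the simplex $\sigma$.

\begin{proposition}\label{selection}
Let $P$ be a compact polyhedron of dimension $n$, let $\iota:P\to X$ be continuous, and let $J\subset I$ be finite. For $\nu\in J$, let $G^\nu_0\subset\dots\subset G^\nu_n\subset X\times X_\nu$ be a tower over $X$. Then there are a triangulation $\T$ of $P$ and augmentation preserving chain maps $\varphi_\nu:C_*(\T)\to S_*(X_\nu)$ such that
\begin{equation}\label{carried}
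|\varphi_\nu(\sigma)|\subset G^\nu_{\dim\sigma}(\iota(p))\quad\text{for all }\nu\in J,\ \sigma\in\T,\ p\in\St(\sigma).
\end{equation}
\end{proposition}
\begin{proof}
We work with augmented complexes, starting from any triangulation and from the identity of $\F$ in degree $-1$. Suppose that $\T$ and the maps $\varphi_\nu$ have been found in degrees at most $k$, where $-1\leq k<n$.

Let $\sigma$ be a $(k+1)$-simplex and $p\in\St(\sigma)$. By \eqref{carried} and the definition of a tower, $\varphi_\nu(\partial\sigma)=\partial c$ for some chain $c$ in $G^\nu_{k+1}(\iota(p))$. Since $|c|$ is compact and $G^\nu_{k+1}$ is open, $c$ also lies in $G^\nu_{k+1}(\iota(p'))$ for all $p'\in P$ near $p$. By compactness, there is $\delta>0$, independent of $\nu$, $\sigma$ and $p$, such that $c=c(\nu,\sigma,p)$ can be chosen to serve for all $p'$ within distance $\delta$ of $p$.

Let $\T'$ be a subdivision of $\T$ of mesh less than $\delta$. Let $\lambda:\T'\to\T$ be a simplicial map sending each vertex to a vertex of the smallest simplex of $\T$ containing it. Then $\St_{\T'}(\sigma')\subset\St_\T(\lambda\sigma')$ for all $\sigma'\in\T'$. Hence $\varphi'_\nu=\varphi_\nu\lambda_\#$ satisfies \eqref{carried} in degrees at most $k$. For a $(k+1)$-simplex $\sigma'$, put $\varphi'_\nu(\sigma')=0$ if $\lambda_\#\sigma'=0$. If $\lambda_\#\sigma'=\pm\sigma$, put $\varphi'_\nu(\sigma')=\pm c(\nu,\sigma,p)$, where $p$ is a vertex of $\sigma'$. This extends the chain map, and \eqref{carried} holds because $\St_{\T'}(\sigma')$ lies within distance $\delta$ of $p$.
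\end{proof}

\begin{theorem}\label{sufficient}
If $M_\nu$ is closed and $\nu$-essential for each $\nu\in I$, then the game has a generalized Nash equilibrium.
\end{theorem}
\begin{proof}
Suppose that $\bigcap_\nu M_\nu=\emptyset$. Since $X$ is compact and Hausdorff, there are a finite set $J\subset I$ and open sets $O_\nu\supset M_\nu$ with $\bigcap_{\nu\in J}O_\nu=\emptyset$. Let $C_\nu$ be the corresponding closed sets. Put $X_J=\prod_{\nu\in J}X_\nu$, and let $x^J$ be the projection of $x$ on $X_J$. The compact set
\[
\{x^J-y: x\in X,\ y\in X_J,\ (x,y^\nu)\in C_\nu\text{ for all }\nu\in J\}
\]
does not contain $0$, so it misses a neighbourhood $V$ of $0$.

Apply Proposition~\ref{basic}(1) to each $\nu\in J$, take products, and fix the strategies of the other players. This gives a compact polyhedron $P$ and maps $\rho:X_J\to P$ and $\iota:P\to X$ with
\begin{equation}\label{close}
(\iota\rho(y))^J-y\in V\quad\text{for all }y\in X_J.
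\end{equation}
Choose in each $C_\nu$ a tower of height $\dim P$, and take $\T$ and $\varphi_\nu$ from Proposition~\ref{selection}. Order the vertices of $\T$. Compose the iterated Alexander--Whitney diagonal of $C_*(\T)$ with $\bigotimes_{\nu\in J}\varphi_\nu$ and then with the cross product. We obtain an augmentation preserving chain map $\varphi:C_*(\T)\to S_*(X_J)$. If $y\in|\varphi(\sigma)|$, then each $y^\nu$ belongs to $|\varphi_\nu(\sigma_\nu)|$ for some face $\sigma_\nu$ of $\sigma$. As $\St(\sigma)\subset\St(\sigma_\nu)$, it follows that
\begin{equation}\label{inC}
(\iota(p),y^\nu)\in C_\nu\quad\text{for all }\nu\in J,\ y\in|\varphi(\sigma)|,\ p\in\St(\sigma).
\end{equation}

There is an augmentation preserving chain map $\alpha:S_*(P)\to C_*(\T)$ which sends each singular simplex into the smallest subcomplex containing its support. To construct it, first apply the chain map of \cite[proof of Proposition~2.21]{Hatcher}, which does not enlarge supports, to pass to singular simplices lying in open stars of vertices. For such a simplex the smallest subcomplex is a cone, so the acyclic carrier theorem applies.

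The chain map $\alpha\rho_\#\varphi$ preserves augmentation and factors through the chains of $X_J$, which is acyclic by the K\"unneth formula. Its Lefschetz number is therefore $1$. By the Hopf trace formula, some simplex $\sigma$ has a non-zero coefficient in $\alpha\rho_\#\varphi(\sigma)$. Then $\sigma$ is a face of a simplex which meets $\rho(|\varphi(\sigma)|)$. Thus $\rho(y)\in\St(\sigma)$ for some $y\in|\varphi(\sigma)|$. With $p=\rho(y)$, relations \eqref{close} and \eqref{inC} contradict the choice of $V$.
\end{proof}

For the necessary condition we use two results of stable homotopy theory. Here $\wedge$ is the smash product and $*$ denotes base points.
\begin{itemize}
\item \emph{Spanier--Whitehead duality} (see~\cite{DP}). For each finite pointed CW complex $T$ there are a finite pointed CW complex $T'$, an integer $d\geq1$ and a pointed map $\eta:S^d\to T'\wedge T$ such that $\eta\wedge1_T$ has a left inverse in the stable homotopy category. The map $\eta$ is the coevaluation, and the left inverse comes from the evaluation.
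\item \emph{The thick subcategory theorem}~\cite[Theorem~7]{HS}, in the following special case. Let $\ell$ be a prime. Consider a class of finite $\ell$-local spectra which is closed under equivalences and retracts, and which contains the third term of a cofibre sequence whenever it contains the other two. If it has a member with non-zero rational homology, then it contains the $\ell$-local sphere.
\end{itemize}
The following consequence is known, compare~\cite{HS,Balmer}. We recall its proof.

\begin{proposition}\label{nil}
Let $F$ and $T$ be finite pointed CW complexes with $\tilde H_*(T;\Q)\neq0$. If $f:F\to S^d$ is a pointed map and $f\wedge1_T$ is stably null, then $f^{\wedge m}\wedge1_{S^e}$ is null-homotopic as a pointed map, for some $m,e\geq1$.
\end{proposition}
\begin{proof}
Fix a prime $\ell$, and consider the finite $\ell$-local spectra $W$ such that $f^{\wedge m}\wedge1_W=0$ for some $m$. This class contains the localization of $T$ and is closed under equivalences, retracts and shifts. Let $W'\to W\to W''$ be a cofibre sequence, and let $g=f^{\wedge m}$ satisfy $g\wedge1_{W'}=0$ and $g\wedge1_{W''}=0$. By the second equality, $g\wedge1_W$ factors through $S^{dm}\wedge W'$. By the first one, it follows that $g\wedge g\wedge1_W=0$. Hence the thick subcategory theorem applies, and the class contains the sphere. This means that some smash power of $f$ has finite stable order, prime to $\ell$.

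The integers which annihilate some smash power of $f$ form an ideal. We have shown that it lies in no ideal $\ell\mathbb Z$, so it contains $1$. Thus some $f^{\wedge m}$ is stably null, which is the claim.
\end{proof}

\begin{theorem}\label{necessary}
Let $Y$ be a non-empty compact polyhedron with $\tilde H_*(Y;\Q)\neq0$. Then there is a game with finitely many players and no equilibrium such that, for each player $\nu$,
\begin{enumerate}
\item $X_\nu$ is a simplex or a closed Euclidean ball, and $K_\nu(x)=X_\nu$ for all $x$;
\item the preference is represented by a continuous utility function;
\item each set $B_\nu(x)$ is empty, convex, or homotopy equivalent to $Y$.
\end{enumerate}
\end{theorem}
\begin{proof}
We describe preferences by losses, that is, by negatives of utilities.

\emph{Step 1: a family of losses.} Realize $Y$ as a subcomplex of a simplex $\Delta$, and subdivide barycentrically so that $Y$ is a full subcomplex. Note that $Y\neq\Delta$. Let $h:\Delta\to[0,1]$ be affine on each simplex, equal to $0$ at the vertices of $Y$ and to $1$ at the other vertices. Then $h^{-1}(0)=Y$, and $\{h<c\}$ deformation retracts onto $Y$ for $0<c\leq1$. Let $\Lambda>0$ be a Lipschitz constant of $h$. For $a,y\in\Delta$, put
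\[
\gamma(a,y)=\max\bigl\{\min\{\Lambda\|y-a\|,\,h(a)\},\ h(y)-h(a)\bigr\}\geq0 .
\]
For $c>0$ we have
\[
\{y\in\Delta:\gamma(a,y)<c\}=
\begin{cases}
\{y\in\Delta:\Lambda\|y-a\|<c\},& c\leq h(a),\\
\{y\in\Delta:h(y)<c+h(a)\},& c>h(a).
\end{cases}
\]
Each of these sets is convex or homotopy equivalent to $Y$.

Let $\pi:\Delta\to T=\Delta/Y$ be the quotient map. Since $\gamma(a,y)=h(y)$ for all $a\in Y$, we may regard $\gamma$ as a continuous function on $T\times\Delta$. It vanishes at $(\beta,y)$ exactly when $\pi(y)=\beta$.

\emph{Step 2: a nilpotent map.} Choose a vertex $b\notin Y$ as the base point of $\Delta$, and $\pi(b)$ as that of $T$. We have $\tilde H_{k+1}(T;\Q)\cong\tilde H_k(Y;\Q)$, so $T$ has non-zero reduced rational homology. Take $\eta:S^d\to T'\wedge T$ from Spanier--Whitehead duality. On the open set where $\eta(s)\neq*$, write $\eta(s)=\beta'(s)\wedge\beta(s)$, with $\beta'$ and $\beta$ continuous. Define
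\[
\psi(s,y)=\dist(s,\eta^{-1}(*))\,\gamma(\beta(s),y)\quad\text{if }\eta(s)\neq*,
\]
and $\psi(s,y)=0$ otherwise. The function $\psi$ is continuous on $S^d\times\Delta$, and each $\psi(s,\cdot)$ has minimum $0$. Let $Z=\psi^{-1}(0)$, which contains $\{*\}\times\Delta$.

Define $u:Z\to T'\wedge\Delta$ by $u(s,y)=\beta'(s)\wedge y$ if $\eta(s)\neq*$, and $u(s,y)=*$ otherwise. Then $(1\wedge\pi)u(s,y)=\eta(s)$. Since $b\notin Y$, the map $1\wedge\pi$ sends only the base point to the base point. By compactness, $u$ is therefore continuous also at the points where $\eta(s)=*$. Contracting $\Delta$ to $b$, we see that $(s,y)\mapsto\eta(s)$ is null-homotopic on $Z$, relative to $\{*\}\times\Delta$.

As $T'\wedge T$ is an absolute neighbourhood retract, this homotopy extends to a null-homotopy of $(s,y)\mapsto\eta(s)$ on a compact polyhedral neighbourhood $Z'$ of $Z$ in $S^d\times\Delta$. Let $F=Z'/(\{*\}\times\Delta)$, and let $f:F\to S^d$ be induced by the projection. Then $f^{-1}(*)=\{*\}$ and $\eta f$ is null-homotopic. Since $\eta\wedge1_T$ has a stable left inverse, $f\wedge1_T$ is stably null. By Proposition~\ref{nil}, there are $m,e\geq1$ and a pointed homotopy $(\Theta_r)_{r\in[0,1]}$ from the constant map $\Theta_0$ to
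\[
\Theta_1=f^{\wedge m}\wedge1_{S^e}:F^{\wedge m}\wedge S^e\to(S^d)^{\wedge m}\wedge S^e .
\]
Note that $\Theta_1^{-1}(*)=\{*\}$.

\emph{Step 3: the game.} Identify $(S^d)^{\wedge m}\wedge S^e$ with the boundary of the closed unit ball $D\subset\R^{dm+e+1}$, and call its base point $o$. Each $t\in D$ outside the segment $[0,o]$ can be written uniquely as
\[
t=\|t\|\,(s_1\wedge\dots\wedge s_m\wedge w),
\]
where $s_1,\dots,s_m,w$ depend continuously on $t$. Players $1,\dots,m$ choose $y_1,\dots,y_m\in\Delta$, and two further players choose $t,t'\in D$. Player $i\leq m$ has the continuous loss
\[
\theta_i(t,y_i)=\dist(t,[0,o])\,\psi(s_i,y_i),
\]
understood as $0$ for $t\in[0,o]$. By Step~1, these players satisfy condition~3.

Let $\Gamma\subset D\times\Delta^m$ be the compact set where $\theta_1,\dots,\theta_m$ all vanish. Define $q:\Gamma\to\partial D$ by
\[
q(t,y)=\Theta_{\|t\|}\bigl((s_1,y_1)\wedge\dots\wedge(s_m,y_m)\wedge w\bigr)\quad\text{if }t\notin[0,o],
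\]
and $q(t,y)=o$ otherwise. To check continuity, let $t$ approach a point of $[0,o]$. If that point is $0$, then $\Theta_{\|t\|}$ tends to $o$ uniformly. Otherwise, the argument $z$ of $\Theta_{\|t\|}$ satisfies $\Theta_1(z)=t/\|t\|\to o$. By compactness $z\to*$, and again $q(t,y)\to o$. Moreover,
\begin{equation}\label{boundary}
q(t,y)=t\quad\text{whenever }(t,y)\in\Gamma\text{ and }\|t\|=1.
\end{equation}
Extend $q$ to a continuous map $D\times\Delta^m\to D$ by Tietze's theorem. Give the player who chooses $t'$ the loss $\|t'+q(t,y)\|$, and the player who chooses $t$ the loss $\|t-t'\|$. Both have convex preferred sets.

Every player can always obtain the loss $0$. Hence an equilibrium would satisfy $(t,y)\in\Gamma$ and $t=t'=-q(t,y)$. Then $\|t\|=1$, and \eqref{boundary} gives $t=-t$, which is impossible.
\end{proof}

\subsection{An Existence Result}

We build towers first around the constraints and then around the feasible improvements.

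\begin{proposition}\label{upper}
Let $R:X\tos X_\nu$ have closed graph and \v Cech acyclic values. For each open set $G\supset R$ and each $n$, there is a tower $G_0\subset\dots\subset G_n=G$ over $X$ with $R\subset G_0$. Moreover, $\Fix(R)$ is $\nu$-essential.
\end{proposition}
\begin{proof}
Suppose that the open set $G_{k+1}\supset R$ has been defined. For $x\in X$, compactness and Proposition~\ref{basic}(3) give a $k$-trivial inclusion of open sets $V'_x\subset V_x$ and a closed neighbourhood $A_x$ of $x$ such that $R(A_x)\subset V'_x$ and $A_x\times V_x\subset G_{k+1}$. Cover $X$ by finitely many sets $A_{x_i}$, and let $G_k$ be the complement of $\bigcup_iA_{x_i}\times(X_\nu\setminus V'_{x_i})$. It is open and contains $R$. For $x\in A_{x_i}$ we have
\[
G_k(x)\subset V'_{x_i}\subset V_{x_i}\subset G_{k+1}(x).
\]
Downward induction gives the tower.

Given an open set $O\supset\Fix(R)$, choose $G$ so that $C=\cl G$ misses the compact set $\{(x,x^\nu):x\notin O\}$. Then $\Fix(C)\subset O$, and $C$ contains towers of every height.
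\end{proof}

The next proof adapts the classical construction of chain realizations. The values of the map are not assumed to be open or closed.

\begin{proposition}\label{lower}
Let $E_\nu$ be Euclidean. Let $\Phi:X\tos X_\nu$ be lower hemicontinuous and equi-locally acyclic, with empty or acyclic values. For each open set $G\supset\Phi$ and each $n$, there is a tower $G_0\subset\dots\subset G_n=G$ over $\{x:\Phi(x)\neq\emptyset\}$.
\end{proposition}
\begin{proof}
By downward induction, it is enough to fix $k\geq0$ and find an open set $G'$ with $\Phi\subset G'\subset G$ such that every inclusion $G'(x)\subset G(x)$ is $k$-trivial. We may work in $X\times Q_\nu$. Indeed, a solution for the open set $\{(x,z)\in X\times N_\nu:(x,r_\nu(z))\in G\}$, intersected with $X\times X_\nu$, is a solution for $G$.

Let $D(y,\varepsilon)$ denote the open ball in $Q_\nu$ with centre $y$ and radius $\varepsilon$. A \emph{box} is a set $O\times D(y,\varepsilon)$, with specified centre and radius, such that $O$ is open and $\Phi(x)$ meets $D(y,\varepsilon)$ for all $x\in O$. Let $\U_k$ be the family of boxes contained in $G$. For $j=k-1,\dots,0$, let $\U_j$ consist of the boxes $O\times D(y,\varepsilon)$ for which there is $O'\times D'\in\U_{j+1}$ such that $O\subset O'$, $D(y,5\varepsilon)\subset D'$, and
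\begin{equation}\label{five}
\Phi(x)\cap D(y,5\varepsilon)\subset\Phi(x)\cap D'\quad\text{is $j$-trivial for all }x\in O.
\end{equation}
By lower hemicontinuity and equi-local acyclicity, each $\U_j$ covers the graph of $\Phi$. Let $G'$ be the union of $\U_0$.

Fix $x$ with $G'(x)\neq\emptyset$. Then $\Phi(x)$ is non-empty, hence acyclic. Let $\U_j(x)$ be the family of balls $D$ such that $O\times D\in\U_j$ for some $O\ni x$. For $j<k$, each ball of $\U_j(x)$ lies in a ball of $\U_{j+1}(x)$, and all these balls lie in $G(x)$. Call a singular simplex \emph{small} if its support lies in a ball of $\U_0(x)$.

We construct an augmentation preserving chain map $\varphi$ from the small chains of degree at most $k$ to $S_*(\Phi(x))$. We require that, for each small $j$-simplex $s$, the set
\[
\Sigma(s)=|s|\cup\bigcup\{|\varphi(s')|:s'\text{ is a face of }s,\text{ or }s'=s\}
\]
lie in a ball of $\U_j(x)$. For $j=0$, take a point of $\Phi(x)$ in a ball of $\U_0(x)$ containing $s$.

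Now let $s$ have dimension $j+1\leq k$, with facets $s_i$. Choose balls $D_i\supset\Sigma(s_i)$ and $D_*\supset|s|$ in $\U_j(x)$. Each $D_i$ meets $D_*$. So, if $D(y,\varepsilon)$ has the largest radius among these balls, all of them lie in $D(y,5\varepsilon)$. By \eqref{five}, the reduced cycle $\varphi(\partial s)$ bounds a chain in $\Phi(x)\cap D'$, where $D(y,5\varepsilon)\subset D'\in\U_{j+1}(x)$. Let $\varphi(s)$ be this chain. Then $\Sigma(s)\subset D'$, as required.

The sets $\conv\Sigma(s)$ lie in $G(x)$, and they form an acyclic carrier for both $\varphi$ and the inclusion. Hence each small reduced $k$-cycle $z$ is homologous in $G(x)$ to $\varphi(z)$, which bounds in $\Phi(x)\subset G(x)$. By subdivision, every reduced $k$-cycle of $G'(x)$ is homologous to a small one. This completes the proof.
\end{proof}

\begin{proposition}\label{shrink}
If $G_0\subset\dots\subset G_n$ is a tower over a compact set $A$, then there is a tower $G'_0\subset\dots\subset G'_n$ over $A$ with $\cl G'_k\subset G_k$ for all $k$.
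\end{proposition}
\begin{proof}
Let $G'_0$ be a finite union of non-empty open rectangles whose closures lie in $G_0$ and whose projections cover $A$. Given $G'_k$, put $L=\cl G'_k$. For $x\in A$, apply Proposition~\ref{basic}(2) to $L(x)\subset G_k(x)\subset G_{k+1}(x)$ to get $V_1\subset V_2$. By compactness, $x$ has an open neighbourhood $O$ such that $L(x')\subset V_1$ for $x'\in O$ and $\cl O\times\cl V_2\subset G_{k+1}$. Finitely many of these sets $O$ cover $A$. Let $G'_{k+1}$ be the union of $G'_k$ and the corresponding rectangles $O\times V_2$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let $I$ be any non-empty set of players. Suppose that, for every $\nu\in I$,
\begin{enumerate}
\item $X_\nu$ is a compact acyclic neighbourhood retract in some $\R^{n_\nu}$;
\item $K_\nu$ has closed graph and \v Cech acyclic values;
\item $B_\nu$ is equi-locally acyclic, and each $B_\nu(x)$ is empty or acyclic;
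\item $B_\nu$ is lower hemicontinuous.
\end{enumerate}
Then the game has a generalized Nash equilibrium.
\end{theorem}
\begin{proof}
Fix $\nu$ and put $n=n_\nu$, which we may assume to be positive. The set $W=\{x:B_\nu(x)\neq\emptyset\}$ is open, so $M_\nu=\Fix(K_\nu)\setminus W$ is closed. By Theorem~\ref{sufficient}, it suffices to show that $M_\nu$ is $\nu$-essential.

Let $O\supset M_\nu$ be open. The compact set $\Fix(K_\nu)\setminus O$ lies in $W$. Hence there is a compact set $A\subset W$ with
\begin{equation}\label{setA}
\Fix(K_\nu)\subset O\cup\inte A.
\end{equation}
Choose an open set $L_n\supset K_\nu$ whose closure misses the compact set $\{(x,x^\nu):x\notin O\cup\inte A\}$. By Proposition~\ref{upper}, there is a tower $L_0\subset\dots\subset L_n$ over $X$ with $K_\nu\subset L_0$.

The open set $G=\{(x,y)\in L_0:y\neq x^\nu\}$ contains $B_\nu$. Propositions~\ref{lower} and~\ref{shrink} give a tower $G'_0\subset\dots\subset G'_n$ over $A$ with $\cl G'_n\subset G$. Define the open sets
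\[
\hat G_k=G'_k\cup\bigl(L_k\setminus(A\times X_\nu)\bigr),\qquad0\leq k\leq n.
\]
We have $\hat G_k(x)=G'_k(x)$ for $x\in A$. Since $G'_k\subset L_0$, we have $\hat G_k(x)=L_k(x)$ for $x\notin A$. So these sets form a tower over $X$.

An open subset of $X_\nu$ is a retract of an open subset of $\R^n$, so its homology vanishes in all degrees $k\geq n$, see~\cite[Proposition~3.29]{Hatcher}. Therefore the tower can be continued indefinitely by setting $\hat G_k=\hat G_n$ for $k>n$. Thus $C=\cl\hat G_n$ contains towers over $X$ of every height.

Finally, let $x\in\Fix(C)$. Since $(x,x^\nu)\notin\cl G'_n$, this point lies in the closure of $L_n\setminus(A\times X_\nu)$. Hence $x\notin\inte A$ and, by the choice of $L_n$, $x\in O\cup\inte A$. We conclude that $\Fix(C)\subset O$.
\end{proof}

For convex constraints and open preferences, the local assumptions hold automatically.

\begin{corollary}\label{open}
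For every $\nu\in I$, let $X_\nu\subset\R^{n_\nu}$ be non-empty, compact and convex, let $K_\nu$ be continuous with non-empty closed convex values, and let $U^s_\nu$ have open graph in $X\times X_\nu$. If all the non-empty sets $B_\nu(x)$ are acyclic, then the game has a generalized Nash equilibrium.

Moreover, let $\mathcal Y$ be a family of non-empty compact polyhedra. The statement remains true with ``acyclic'' replaced by ``convex or homotopy equivalent to a member of $\mathcal Y$'' if, and only if, $\tilde H_*(Y;\Q)=0$ for every $Y\in\mathcal Y$.
\end{corollary}
\begin{proof}
Let $y\in B_\nu(x)$. For each sufficiently small ball $D$ around $y$ and all $x'$ near $x$, the set $B_\nu(x')\cap D=K_\nu(x')\cap D$ is non-empty and convex. Hence $B_\nu$ is lower hemicontinuous and equi-locally acyclic, and Theorem~\ref{main} applies. The second assertion follows from the first one with $\F=\Q$, and from Theorem~\ref{necessary}.
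\end{proof}

\begin{remark}
Corollary~\ref{open} contains \cite[Theorem~3.6]{BCG}. There the sets $B_\nu(x)$ are convex, and the preferred sets come from a lower hemicontinuous map $U$ with open convex values in $\R^{n_\nu}$. Such a map is known to have open graph, see~\cite{Zhou}. Indeed, a point $y\in U(x)$ is interior to a simplex with vertices in $U(x)$. For $x'$ near $x$, the set $U(x')$ contains points close to these vertices, and therefore a fixed ball around $y$.
\end{remark}

The next game satisfies our assumptions, but not those of \cite{SS,BCG,SV1,SV2,HY}. Its improvement map has no continuous selection, and its best replies need not be acyclic.

\begin{example}
Let $X_1$ be the set of positive semidefinite symmetric $3\times3$ matrices of trace one, let $X_2$ be the closed unit ball of $\R^3$, and let $K_1(x)=X_1$. Player~2 is any player satisfying the assumptions of Corollary~\ref{open} with $\F=\Q$. Denote by $\lambda(Z)$ the largest eigenvalue of $Z\in X_1$. If $\lambda(Z)>1/2$, it is simple, with unit eigenvectors $\pm v(Z)$. For $t\in X_2$, put
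\[
\Omega(t)=\bigl\{Z\in X_1:\lambda(Z)>\tfrac12,\text{ and }\bigl(\|t\|<\tfrac12\text{ or }|\langle v(Z),t\rangle|>\tfrac12\|t\|\bigr)\bigr\}.
\]
The map $\Omega$ has open graph. Moving $Z$ linearly to $v(Z)v(Z)^\top$ deforms $\Omega(t)$ onto a projective plane if $\|t\|<1/2$, and onto an open disc otherwise.

Let $Z_0=\frac13\mathrm{Id}$. Take any open set $W\supset\{Z_0\}\times X_2$ such that $Z\notin\Omega(t)$ for all $(Z,t)\in W$. Put $U^s_1(Z,t)=\Omega(t)$ on $W$, and $U^s_1(Z,t)=\emptyset$ elsewhere. This defines an asymmetric relation, and Corollary~\ref{open} provides an equilibrium.

For each $t$ there is an orthonormal basis $(v_i)$ with $|\langle v_i,t\rangle|=\|t\|/\sqrt3$. Hence
\[
Z_0=\tfrac13\textstyle\sum_iv_iv_i^\top\in\conv B_1(Z_0,t).
\]
A continuous selection of $B_1(Z_0,\cdot)$ would give a continuous line field on $X_2$. It would lift to a map $v:X_2\to S^2$ with $\langle v(t),t\rangle\neq0$ for $t\in S^2$. The restriction of $v$ to $S^2$ would then be null-homotopic and of degree $\pm1$, which is impossible. Finally, for $W=\{(Z,t):\lambda(Z)<1/2\}$, the set of best replies of player~1 is $\{\lambda\geq1/2\}$. It deforms radially onto the relative boundary of $X_1$, which is a $4$-sphere.
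\end{example}

Equi-local acyclicity cannot be removed from Theorem~\ref{main}. In particular, the theorem of~\cite{BCG} becomes false if the preferred sets are merely required to be contractible instead of convex.

\begin{example}
Two unconstrained players choose $z$ and $t$ in the closed unit disc of $\mathbb C$. Player~2 minimizes $|t-z|$. Let $R_t$ be the closed ray from $0$ through $t$, with $R_0=[0,\infty)$, and put
\[
\Omega(t)=\{y\in\mathbb C:|y|>\tfrac34,\ |y-t|>\tfrac14\}\setminus R_t .
\]
Player~1 prefers $y$ to $z$ exactly when $|z-t|<1/4$ and $y\in\Omega(t)$. This relation is asymmetric. The map $\Omega$ has open values, and it is lower hemicontinuous because its values are dense in those of a map with open graph. Rotating points towards the ray $-R_t$ shows that $\Omega(t)$ and its intersection with the disc are contractible. An equilibrium requires $t=z$, but then player~1 can improve.
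\end{example}

Finite dimensionality cannot be removed either, even for one player whose preference is asymmetric and has open graph. The example uses the familiar fact that an infinite-dimensional sphere has no reduced homology.

\begin{example}
Let $X$ be the closed unit ball of the complex space $\ell^2$, with the weak topology, and let $K(x)=X$. Put $s_n(x)=\sum_{j\leq n}|x_j|^2$ and $s_0=0$. Declare $y\succ x$ if, for some $n\geq1$,
\[
s_{n-1}(x)<\tfrac12<s_n(y)\quad\text{and}\quad\bigl(s_n(x)<\tfrac12\ \text{ or }\ \operatorname{Im}(y_n\bar x_n)>0\bigr).
\]
This relation is open. Let $L(x)=\inf\{n:s_n(x)\geq1/2\}$, possibly infinite. The displayed condition implies $L(y)\leq n\leq L(x)$. So $y\succ x$ and $x\succ y$ would force both $\operatorname{Im}(y_n\bar x_n)>0$ and $\operatorname{Im}(x_n\bar y_n)>0$ for $n=L(x)=L(y)$. Hence $\succ$ is asymmetric.

Let $A_n=\{y\in X:s_n(y)>1/2\}$. The map $y\mapsto(y_1,\dots,y_n)/\sqrt{s_n(y)}$ from $A_n$ to $S^{2n-1}$ has convex fibres and a continuous section, so it is a homotopy equivalence. If $L(x)=\infty$, then $U^s(x)$ is the increasing union of the open sets $A_n$, and is therefore acyclic. If $L(x)=n<\infty$, then $x_n\neq0$ and
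\[
U^s(x)=A_{n-1}\cup(A_n\cap\Pi),\qquad\Pi=\{y:\operatorname{Im}(y_n\bar x_n)>0\}.
\]
The same argument with convex fibres shows that $A_n\cap\Pi$ has the homotopy type of an open hemisphere. It also shows that $A_{n-1}\cap\Pi\subset A_{n-1}$ is a homotopy equivalence, using the section $w\mapsto(\frac34w,\frac{i}{4}x_n/|x_n|,0,\dots)$ when $n>1$. By excision, $U^s(x)$ is acyclic. Thus every $U^s(x)$ is non-empty and acyclic, and there is no equilibrium.
\end{example}

Since Theorem~\ref{sufficient} treats the players separately, infinite-dimensional players can still take part under the classical assumptions. When all players satisfy (b) below, with $R_\nu$ the best reply map, we recover the theorems of Debreu~\cite{Debreu} and of Blagojevi\'c and Sch\"utte~\cite[Theorem~2.1]{BS}. Condition (c) is that of He and Yannelis~\cite{HY}.

\begin{corollary}\label{mixed}
Under the standing assumption, a generalized Nash equilibrium exists whenever each player $\nu\in I$ satisfies at least one of the following conditions:
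\begin{enumerate}
\item[(a)] assumptions 1--4 of Theorem~\ref{main};
\item[(b)] $M_\nu=\Fix(R_\nu)$ for a map $R_\nu:X\tos X_\nu$ with closed graph and \v Cech acyclic values;
\item[(c)] $X_\nu$ is convex, $K_\nu$ has closed graph and non-empty convex values, $x^\nu\notin\conv B_\nu(x)$ for all $x$, and each $x$ with $B_\nu(x)\neq\emptyset$ has a neighbourhood on which $\conv B_\nu$ contains a map with closed graph and non-empty convex values.
\end{enumerate}
\end{corollary}
\begin{proof}
We check that each $M_\nu$ is $\nu$-essential. In case (a) this was shown in the proof of Theorem~\ref{main}, which used only the assumptions on player $\nu$. In case (b) it is Proposition~\ref{upper}.

In case (c), the set $W=\{x:B_\nu(x)\neq\emptyset\}$ is open, so $M_\nu$ is closed. Given an open set $O\supset M_\nu$, choose a compact set $A\subset W$ satisfying \eqref{setA}. A finite partition of unity on $A$ combines the local maps into a map $R:A\tos X_\nu$ with closed graph and non-empty convex values, such that $R(x)\subset\conv B_\nu(x)\subset K_\nu(x)$. Let $R'$ equal $R$ on $\inte A$ and $K_\nu$ elsewhere. Then $R'$ has closed graph and non-empty convex values, and $\Fix(R')\subset O$. Proposition~\ref{upper}, applied to $R'$, gives the required set $C$. Theorem~\ref{sufficient} concludes the proof.
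\end{proof}

\end{document}
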